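# Plug-in Classifiers with Built-in Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained classification can be posed as optimization over the intersection of two sets of confusion matrices, the achievable and the feasible. A plug-in classifier optimizes over the first set only. We ask whether the constraints can be built into its input once, before the objective is known, and determine the cost of doing so. For any $K$ linear parity constraints, we hide each instance among at most $K$ decoys drawn from an explicit law. Every classifier of the result is feasible, and every feasible classifier is reproduced with a $1/(K+1)$ share of its advantage over chance. This constant is optimal. With $n$ classes, the optimal share is $1/\sqrt{K\min(n,K)}$ up to logarithmic factors. For equalized odds with arbitrarily many groups and objectives defined by the confusion matrix, it is exactly $1/(n-1)$.

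## 1 Introduction

A class probability model is usually trained once and then used for many objectives. Without constraints this is easy, since each linear objective is optimized by a plug-in classifier on the same model.

Constraints change this. Tavker et al. (2020) [15] write the constrained problem as an optimization over $\mathcal C\cap\mathcal F$, where $\mathcal C$ contains the achievable confusion vectors and $\mathcal F$ the feasible ones. Plug-in classifiers give a linear minimization oracle (LMO) for $\mathcal C$ but not for the intersection. Their algorithm therefore treats the two sets separately, and is rerun for each objective.

This suggests a question: *how close is $\mathcal C\cap\mathcal F$ to being an achievable set itself?* If it were the achievable set of a randomized score $Z$ computed from the instance, a class probability model on $Z$ would serve every objective, and no user of that model could violate the constraints.

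A score tuned to one objective can be useless for another, and picking at random among $T$ such scores guarantees only a $1/T$ share for each. We show that the best share is nevertheless controlled by the number of constraints alone, however rich the instances and objectives are.

**Contributions.** (i) For any $K$ parity constraints we construct a score that retains a $1/(K+1)$ share of every feasible classifier, and show that no larger constant is possible (Sections 3 and 4). Groups may overlap or be unobserved, and constraints may involve the true label. (ii) We determine the optimal share for each number of classes up to logarithmic factors, and extend the construction to convex constraints (Section 4). (iii) We find the exact share for multiclass equalized odds (Section 5).

**Related Work.** Methods for constrained classification [15, 11, 18, 19], optimized score transformations [17] and perfect-privacy mechanisms [13] take the objective as an input. Scores that serve many objectives are known in ordered settings. Examples are quantile repair for demographic parity [5, 14], optimal private disclosure of a binary state [8], and the intersection of ROC regions for binary equalized odds [7]. With three or more states a best score need not exist [8, 2]. Lechner et al. [9] prove impossibility results when the task distribution changes, whereas we keep it fixed. We know of no earlier guarantee for general parity constraints that is uniform over objectives and instance spaces.

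Several tools are borrowed. Carathéodory's theorem gives posteriors with at most $K+1$ atoms, as in [13]. Our particular weights are a Gale-dual form of Wachspress–Warren coordinates [16], and for $K=1$ they give Hall's two-point decomposition (see [12]). The wall-crossing argument for Proposition 2 is the one behind the fan displacement rule [6]. Our observation is that these weights make the decoys uninformative to all feasible classifiers at once. We also use Lewis's change of density [10] and Auerbach bases. The latter appear as barycentric spanners in [1], and related $1/\text{dimension}$ bounds are known for incompatible measurements [3].

## 2 Preliminaries and Background

An example has an instance $X\sim\mu$ in a measurable space $\mathcal X$, a label $Y\in[n]$ and a group $A\in[m]$. The instance need not determine the group. A classifier is a measurable map $h:\mathcal X\to\Delta_n$, with $n\ge2$. Its confusion vector $C[h]$ lists expectations of statistics of the example and the prediction, and is linear in $h$.

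**Parity constraints.** Let $w=(w_1,\dots,w_K):\mathcal X\to\mathbb R^K$ be integrable with $\mathbf E\,w(X)=0$, and let $\epsilon_k\ge0$. We call $h$ *feasible* if
$$\tfrac12\big\|\mathbf E[w_k(X)h(X)]\big\|_1\le\epsilon_k\qquad\text{for all }k\in[K].\tag{1}$$
For events $E,E'$, taking $w_k(x)=\mathbf P(E|x)/\mathbf P(E)-\mathbf P(E'|x)/\mathbf P(E')$ bounds the total variation distance between the predictions on $E$ and on $E'$. The demographic parity and equal opportunity constraints of [15] have the form (1), with $K=m$. Coverage constraints cannot be built into any score, since a user can always predict a constant.

**Scores.** A *score* is a Markov kernel $Q$ from $\mathcal X$ to a measurable space $\mathcal Z$. A *decoder* $g:\mathcal Z\to\Delta_n$ gives the classifier $Qg(x)=\int g(z)\,Q(dz|x)$. The score is *safe* if $Qg$ is feasible for every $g$. It *retains* $\lambda$ if, for every feasible $h$, there are a decoder $g$ and a constant vector $c$ with
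$$Qg(x)=\lambda h(x)+c\qquad\text{for all }x.\tag{2}$$
Let $\lambda^*(K,n)$ be the infimum, over problems with $K$ constraints and $n$ classes, of the supremum of the values retained by safe scores.

**Relation to the LMO.** Put $\bar C[h]=C[h]-C[\mathbf Eh]$. This subtracts the confusion vector of random guessing with the same prediction rates, so linear functions of $\bar C[h]$ measure advantage over chance. Let $\mathcal C_Q$ be the set achievable from $Q$, and let bars denote the centered sets. Safety and (2) give
$$\lambda\,\overline{\mathcal C\cap\mathcal F}\ \subseteq\ \overline{\mathcal C_Q}\ \subseteq\ \overline{\mathcal C\cap\mathcal F}.\tag{3}$$
For any such linear objective, a single Bayes-optimal plug-in on the score is therefore feasible and attains at least a $\lambda$ share of the best feasible advantage.

## 3 Decoy-based Algorithms

### 3.1 Removing the Slack

Call a function $h$ *balanced* if $\mathbf E[w(X)h(X)^\top]=0$.

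**Proposition 1.** *One can add $2K$ dummy instances, extending $\mu$ and $w$, so that a classifier is feasible exactly when it extends to a balanced classifier.*

A safe score for the extended problem restricts to a safe score for the original one and retains at least as much. So we assume all slacks are zero. We also replace $\mathbb R^K$ by the span of the support of $w(X)$, changing $w$ on a null set if needed. Write this span as $\mathbb R^r$, with $r\le K$. If $r=0$, releasing $x$ is safe, so assume $r\ge1$.

### 3.2 Drawing the Decoys

For $v\in\mathbb R^r$, vectors $W=(W_1,\dots,W_r)$ in $\mathbb R^r$ and a standard Gaussian $G$, define
$$\omega(v;W)=|\det W|\cdot\lim_{s\downarrow0}\mathbf P_G\big(v+sG\in\operatorname{cone}(W)\big).$$
The limit is $0$ if $v$ is outside the cone. Otherwise it is the Gaussian measure of the tangent cone at $v$, which is $1$ in the interior.

**Proposition 2.** *If $W_1,\dots,W_r$ are independent, integrable and have mean zero, then $\mathbf E\,\omega(v;W)$ does not depend on $v$.*

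Let $\Phi$ be this constant for i.i.d. copies of $w(X)$. Taking $v=0$ shows that $\Phi>0$.

> **Algorithm 1** Decoy Repair
>
> 1. **Input:** an instance $x$.
> 2. Draw decoys $(x_1,\dots,x_r)$ with density $\Phi^{-1}\omega\big(-w(x);w(x_1),\dots,w(x_r)\big)$ with respect to $\mu^{\otimes r}$.
> 3. Shuffle $(x,x_1,\dots,x_r)$ uniformly to obtain a list $Z$.
> 4. **Return** the first entry of $Z$.

We write $T$ for this kernel from $\mathcal X$ to $\mathcal X$. For demographic parity with observed groups, it draws one independent decoy from each other group. The choice of law matters even there. With two groups, pairing each instance with one that a feasible binary $h$ labels oppositely can be safe while erasing $h$ completely.

### 3.3 Voting over Independent Decoys

When there are few classes, a vote over the list can beat a random entry. The decoys above may be strongly correlated with each other, so for voting we use a longer, independent list.

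Lewis's theorem [10] gives an invertible matrix $B$ with $\mathbf E[(Bw)(Bw)^\top/|Bw|]=I_r$, where $0/0=0$. Put $dp=|Bw|\,d\mu/r$ and $a=\sqrt r\,Bw/|Bw|$. Then $p$ is a probability measure and
$$|a|^2\le K,\qquad\textstyle\int a\,dp=0,\qquad\int aa^\top dp=I_r.\tag{4}$$
Moreover, $h$ is balanced exactly when $\int ah^\top dp=0$.

Let $L=\lceil12\ln(2K)\rceil$, $M=LK$ and $P=p^{\otimes M}$. For a list $z=(x_1,\dots,x_M)$, define
$$t(x,z)=\frac1M\sum_{i=1}^M\langle a(x_i),a(x)\rangle,\qquad d(z)=\int a(x)\,(t(x,z)-1)_+\,dp(x),$$
$$\rho(x,z)=(t(x,z)-1)_++\sqrt K\,|d(z)|-\langle d(z),a(x)\rangle .$$
Let $Q_1(\cdot|x)$ be the law of a list with $x$ in a uniformly random position and independent draws from $p$ elsewhere.

> **Algorithm 2** Voting Score
>
> 1. **Input:** an instance $x$. Toss a fair coin and release the outcome.
> 2. On heads, **return** the output of Algorithm 1.
> 3. On tails, **return** a draw from $Q(\cdot|x)$. This law equals $\frac13Q_1(dz|x)+\frac13\big(1-t(x,z)+\rho(x,z)\big)P(dz)$ on lists, and puts its remaining mass on a symbol $\bot$.

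The term $-t$ cancels the imbalance caused by planting $x$. The small term $\rho$ keeps the density nonnegative.

## 4 Retention Results

Our first result needs no assumption beyond integrability of $w$.

**Theorem 3.** *The list $Z$ of Algorithm 1 is safe, and so is $T$. For every balanced $h$, with any number of classes, the joint law of the predictions of $h$ on the decoys does not depend on $x$. In particular, for some $q_h\in\Delta_n$,*
$$Th(x)=\frac1{r+1}\,h(x)+\frac r{r+1}\,q_h\qquad\text{for all }x.$$
*Hence $\lambda^*(K,n)\ge1/(K+1)$ for all $n$.*

Thus the repair makes every classifier feasible. On a classifier that was already feasible, its only effect is to mix in a random guess.

For the dependence on $n$, let $N_1,\dots,N_n$ be the counts of $M$ independent uniform votes among $n$ candidates. Define
$$\beta(M,n)=\frac{\mathbf E[\max_jN_j]/M-1/n}{1-1/n}.$$

**Theorem 4.** *For all $K\ge1$ and $n\ge2$, we have $\lambda^*(K,n)\le\beta(K+1,n)$. The score of Algorithm 2 is safe, and retains $\beta(M,2n)/12$ for every $n\le K$. Consequently,*
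$$\frac1{K+1}\le\lambda^*(K,n)\le\frac1{K+1}+\frac K{2n},\tag{5}$$
*and, for absolute constants $c_1,c_2>0$,*
$$\frac{c_1}{\sqrt{\ln(2K)}}\ \le\ \lambda^*(K,n)\sqrt{K\min(n,K)}\ \le\ c_2\ln(2K).\tag{6}$$

The proof of the lower bound has three steps: (i) the vote of a balanced classifier cannot detect the term $-t$, (ii) the term $\rho$ causes only a small balanced error, and (iii) Theorem 3 cancels that error exactly. All proofs are in Appendix A.

**Remark (Sharpness).** By (5), $\inf_n\lambda^*(K,n)=1/(K+1)$. The upper bound uses demographic parity with $K+1$ groups, and it holds even for the weaker requirement (3) on group confusion matrices. Up to logarithmic factors, no system of $K$ parity constraints is harder than this one.

**Remark (Estimated constraints).** Suppose the score is built from a centered estimate $\widehat w$. By the triangle inequality, every decoder satisfies constraint $k$ with slack $\epsilon_k+\frac12\mathbf E|w_k-\widehat w_k|$, however it was chosen.

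Theorem 3 also handles nonlinear constraints. Call a set $\mathcal G$ of matrices with $n$ columns and zero row sums *stable* if it is nonempty, compact, convex and closed under right multiplication by stochastic matrices. The last condition says that relabeling predictions preserves the constraint.

**Corollary 5.** *For a constraint $\mathbf E[wh^\top]\in\mathcal G$, with $\mathcal G\subset\mathbb R^{K\times n}$ stable, some safe score retains $1/(K(K+1))$.*

Here $K$ counts statistics, and $\mathcal G$ may be defined by any number of inequalities.

## 5 Equalized Odds

Equalized odds requires the prediction to be independent of $A$ given $Y$. This is (1) with $K=n(m-1)$ and zero slack. If objectives depend only on confusion matrices, the dependence on $m$ can be removed.

Say that a score *retains $\lambda$ of the confusion matrix* if, for every feasible $h$, some decoder has $\bar C[Qg]=\lambda\bar C[h]$. Here $\bar C_{ij}[h]=\operatorname{Cov}(\mathbf 1\{Y=i\},h_j(X))$. Under equalized odds, this matrix determines its group-specific versions.

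**Theorem 6.** *For equalized odds with $n$ classes and any number of groups, some safe score retains $1/(n-1)$ of the confusion matrix. No larger value holds for all distributions. With two groups and $n$ divisible by $3$, there are distributions on which no safe score retains more than $\sqrt{3/n}$.*

## 6 Conclusion

Parity constraints can be enforced once for all objectives, at a cost that does not grow with the instance space. The worst-case share is exactly $1/(K+1)$, and voting improves it to roughly $1/\sqrt{Kn}$ when there are few classes.

We have not closed the logarithmic gap in (6), nor the gap between $1/(n-1)$ and $\sqrt{3/n}$ for equalized odds with two groups. Our results concern the population distribution, and we make no claim about sample complexity or the time needed to draw decoys.

## Broader Impact

A safe score lets a data holder enforce parity without trusting downstream users, provided they see only one draw of the score and have no other information about the individual. The guarantee concerns groups. Individuals receive heavily randomized decisions, which may be unacceptable in high-stakes uses. Our upper bounds show that training for a known objective can be much more accurate.

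## A Proofs

### A.1 Proof Setup

We use three elementary facts.

1. If $y\in\mathbb R^n$ sums to zero, then $\frac12\|y\|_1=\max_S|\sum_{j\in S}y_j|$. This is at most $\epsilon$ exactly when $y=\epsilon(u-u')$ for some $u,u'\in\Delta_n$.
2. With zero slack, $Q$ is safe exactly when $\mathbf E[w(X)Q(E|X)]=0$ for every event $E$.
3. A score that retains $\lambda$ retains every value in $[0,\lambda]$, by mixing the decoder with a constant.

### A.2 Proof of Proposition 1

Add atoms $k^+$ and $k^-$ of unit mass with $w(k^\pm)=\pm\epsilon_ke_k$, and rescale the total mass to one. An extension of $h$ is balanced exactly when, for each $k$,
$$\int_{\mathcal X} w_kh\,d\mu=\epsilon_k\big(h(k^-)-h(k^+)\big),$$
where the integral is over the original space and measure. By Fact 1, such an extension exists exactly when (1) holds. ∎

### A.3 Proof of Proposition 2

Let $\Phi_0(v)=\mathbf E[|\det W|\,\mathbf 1\{v\in\operatorname{cone}W\}]$. It is finite by Hadamard's inequality and independence.

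Fix a basis $W$. For almost every pair $(v,v')$, neither point lies in the span of $r-1$ basis vectors, and the segment $[v,v']$ misses the span of any $r-2$ of them. The segment then enters or leaves the cone only through relative interiors of the facets $F_i=\operatorname{cone}(W_{-i})$.

Let $D_i$ be the determinant obtained by replacing $W_i$ with $v'-v$. By Cramer's rule, a crossing of $F_i$ is an entry exactly when $D_i$ and $\det W$ have the same sign. Therefore
$$|\det W|\big(\mathbf 1\{v'\in\operatorname{cone}W\}-\mathbf 1\{v\in\operatorname{cone}W\}\big)=\sum_{i=1}^r\det W\cdot\operatorname{sgn}(D_i)\,\mathbf 1\{[v,v']\cap F_i\ne\emptyset\}.$$
This also holds when $\det W=0$. By Fubini's theorem, for almost every $(v,v')$ it holds for almost every $W$.

In the $i$-th term, $\det W$ is linear in $W_i$ and the other factors do not involve $W_i$. Each term thus has expectation zero, so $\Phi_0$ equals a constant almost everywhere. Then $\mathbf E_G\Phi_0(v+sG)$ equals that constant for every $v$ and every $s>0$. Letting $s\downarrow0$ and applying dominated convergence finishes the proof. ∎

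### A.4 Proof of Theorem 3

*Safety.* For a list $z=(z_0,\dots,z_r)$, put $V_i=w(z_i)$ and $\omega_i=\omega(-V_i;V_{-i})$. The joint density of the list and the position $i$ of the true instance is $\omega_i/((r+1)\Phi)$. Hence
$$\mathbf E[w(X)\mathbf 1\{Z\in E\}]=\frac1{(r+1)\Phi}\int_E\sum_{i=0}^r\omega_iV_i\ d\mu^{\otimes(r+1)}.$$

We show that the integrand vanishes. If some $\omega_i$ is positive, reorder so that $\omega_0>0$. Then $V_{-0}$ is a basis, and $\sum_i\tau_iV_i=0$ for some $\tau_i\ge0$ with $\tau_0=1$. Cramer's rule gives $|\det V_{-i}|=\tau_i|\det V_{-0}|$.

If $\tau_i>0$, the point $-V_i$ lies in $\operatorname{cone}(V_{-i})$. The tangent cone there is
$$\operatorname{cone}(V_{-i})+\mathbb R_+V_i=\operatorname{cone}(V_0,\dots,V_r),$$
which does not depend on $i$. Thus $\omega_i=\tau_i\omega_0$ for every $i$, and $\sum_i\omega_iV_i=0$. So $Z$ is safe, and so is any function of $Z$.

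*Retention.* Let $h$ be balanced and fix labels $j_1,\dots,j_r$. Draw $X_i$ i.i.d. from $\mu$ and set $W_i=h_{j_i}(X_i)\,w(X_i)$. Multiplying one argument $W_i$ by a nonnegative number multiplies $\omega$ by that number. So the probability, given $x$, that $h$ assigns these labels to the decoys is
$$\Phi^{-1}\,\mathbf E\,\omega(-w(x);W_1,\dots,W_r).$$
The $W_i$ are independent, and they have mean zero because $h$ is balanced. By Proposition 2, this probability does not depend on $x$.

The returned entry is the true instance with probability $1/(r+1)$ and a uniformly chosen decoy otherwise. This gives the identity for $Th$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 The Upper Bound

Let $m=K+1$ and let $X=(A,Y)$ be uniform on $[m]\times\mathbb Z_n$. Impose exact demographic parity, which takes $K$ constraints. For each $s\in\mathbb Z_n^m$, the classifier $h^s$ that predicts $Y+s_A$ is feasible.

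The output $Z$ of a safe score $Q$ is independent of $A$. Given $Z$, draw for each $k\in[m]$ a label $Y_k$ from the conditional law of $Y$ given $Z$ and $A=k$. Any decoder $g$ predicts $Y+s_A$ with probability
$$\frac1m\,\mathbf E\sum_kg_{Y_k+s_k}(Z)\ \le\ \frac1m\,\mathbf E\max_j\#\{k:Y_k+s_k=j\}.$$
For uniformly random $s$, the values $Y_k+s_k$ are independent and uniform. So the right side averages to $\mathbf E[\max_jN_j]/m$, with $m$ votes.

If $Qg=\lambda h^s+c$, the entries of $c$ sum to $1-\lambda$, and the left side equals $\lambda+(1-\lambda)/n$. Hence $\lambda\le\beta(m,n)$.

In this problem the centered group confusion matrices determine a classifier up to an additive constant. The same bound therefore applies to (3).

#### A.5.2 The Voting Score Is Safe

Fix $x$. Under $P$, the variables $\xi_i=\langle a(x_i),a(x)\rangle/K$ are independent. By (4), they lie in $[-1,1]$ and have mean zero and variance at most $1/K$. Their sum is $Lt$.

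Since $e^u\le1+u+\frac34u^2$ on $[-1,1]$, we have $\mathbf E_Pe^{Lt}\le e^{3L/4}$. Hence
$$\mathbf E_P(t-1)_+\le\mathbf E_Pe^{L(t-1)}\le e^{-L/4}\le\delta:=(2K)^{-3}.$$
It follows that $\mathbf E_P|d|\le\sqrt K\delta$, and so for every $x$,
$$\mathbf E_P\,\rho(x,\cdot)\le(2K+1)\delta\le1.\tag{7}$$
Also $\rho\ge(t-1)_+$, so $1-t+\rho\ge0$. The mass that $Q(\cdot|x)$ puts on lists is $(2+\mathbf E_P\rho)/3\le1$. Thus $Q$ is a Markov kernel.

Write $S(z)=\frac1M\sum_ia(x_i)$. From the definitions and (4),
$$\int a(x)\,Q_1(dz|x)\,dp(x)=S(z)P(dz),\qquad\int a\,(1-t)\,dp=-S,\qquad\int a\,\rho\,dp=d-d=0.$$
So the vector measure $\int a(x)Q(\cdot|x)\,dp(x)$ vanishes on sets of lists. Its total is $\int a\,dp=0$, so it also vanishes at $\bot$. Hence $Q$ is safe, and by Theorem 3 so is Algorithm 2.

#### A.5.3 The Decoder

Let $h$ be balanced, let $n\le K$, and put $q=\int h\,dp$. Choose positive integers $k_j\ge nq_j$ with sum $2n$, which is possible because $\sum_j(\lfloor nq_j\rfloor+1)\le2n$. Then
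$$\widetilde h_j=\frac{h_j}2+\frac{k_j}{2n}-\frac{q_j}2$$
is a balanced classifier. Split its label $j$ uniformly into $k_j$ sublabels. The resulting classifier is balanced, and its $2n$ sublabels are equally likely under $p$.

On a list, the decoder $g$ draws a sublabel for each entry independently. It takes the plurality, breaks ties uniformly, and returns the winner's parent label. On $\bot$ it returns the first label $e_1$.

Write $\beta=\beta(M,2n)$. Under $Q_1$, the planted entry's sublabel wins with probability $\beta+(1-\beta)/(2n)$, and by symmetry the other sublabels are equally likely to win. Therefore $Q_1g=\frac\beta2h+\text{const}$.

With the other entries fixed, $g(z)$ is affine in $h(x_i)$. Since $h$ is balanced, $\mathbf E_P[a(x_i)g(z)^\top]=0$, and so $\mathbf E_P[t(x,z)g(z)]=0$. Consequently
$$Qg(x)=\frac\beta6h(x)+\frac13f(x)+\text{const},\qquad f(x)=\mathbf E_P\big[\rho(x,z)\,(g(z)-e_1)\big].$$

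The function $f$ is balanced, because $Qg$, $h$ and constants are. Its coordinates sum to zero, and by (7) each is at most $(2K+1)\delta$ in absolute value. Since $(K+1)(2K+1)\delta/3\le1/(4K)\le1/n$, the function
$$h'=\frac1n\mathbf 1-\frac{r+1}3f$$
is a balanced classifier. Theorem 3 gives $Th'=-\frac13f+\text{const}$.

Decode with $h'$ on heads and with $g$ on tails. The result is $\frac12(Th'+Qg)=\frac\beta{12}h+\text{const}$.

#### A.5.4 Estimates for the Vote

Consider $V$ votes among $\ell\ge2$ candidates, and let $N^*=\max_jN_j$. Note that $\beta(V,\ell)\le\mathbf EN^*/V$.

The count $N^*$ is at most one plus the number of agreeing pairs of votes. So $\beta(V,\ell)\le1/V+(V-1)/(2\ell)$. With Theorem 3, this proves (5).

If $\ell\ge V$, then $\mathbf P(N^*\ge k)\le\ell\binom Vk\ell^{-k}\le V/k!$, so $\mathbf EN^*=O(\ln(2V))$. For every $\ell$, the Bernstein maximal inequality [4, Chapter 2] gives
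$$\mathbf EN^*-V/\ell\le\sqrt{2(V/\ell)\ln\ell}+(\ln\ell)/3.$$
With $V=K+1$ and $\ell=n$, these estimates prove the upper bound in (6) for $n>K$ and $n\le K$ respectively.

If $V\ge\ell$, let $U=N_1-V/\ell$. Its variance $\sigma^2=V(\ell-1)/\ell^2$ is at least $1/2$, so $\mathbf EU^4\le3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality,
$$\mathbf EN^*-V/\ell\ \ge\ \mathbf EU_+=\tfrac12\mathbf E|U|\ \ge\ \frac{\sigma^3}{2\sqrt{\mathbf EU^4}}\ \ge\ \frac{\sigma}{2\sqrt5}.$$
Hence $\beta(V,\ell)\ge1/(5\sqrt{V\ell})$. Taking $V=M$ and $\ell=2n$ proves the lower bound in (6) for $n\le K$. Theorem 3 proves it for $n>K$. ∎

### A.6 Proof of Corollary 5

**Lemma 7.** *Let $\mathcal G$ be stable, with all columns in a space of dimension $D$. There are linearly independent vectors $b_1,\dots,b_k$, with $k\le D$, such that:*

*(a) $b_i(u-u')^\top\in\mathcal G$ for all $i$ and all $u,u'\in\Delta_n$;*

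*(b) every matrix in $\mathcal G$ equals $\sum_ib_i(u_i-u_i')^\top$ for some $u_i,u_i'\in\Delta_n$.*

*Proof.* Let $\mathcal B=\{b:b(e_1-e_2)^\top\in\mathcal G\}$, a compact set. Choose a basis $b_1,\dots,b_k\in\mathcal B$ of its span with the largest absolute determinant. Multiplying by a stochastic matrix whose first two rows are $u$ and $u'$ proves (a).

By Cramer's rule, every element of $\mathcal B$ has coordinates in $[-1,1]$ in this basis. Take $H\in\mathcal G$ and $S\subseteq[n]$. Sending $S$ to label 1 and its complement to label 2 shows that $H\mathbf 1_S\in\mathcal B$. So $H=\sum_ib_iy_i^\top$, where each $y_i$ sums to zero and has all subset sums in $[-1,1]$. Fact 1 gives (b). ∎

For the corollary, extend $b_1,\dots,b_k$ to a basis of $\mathbb R^K$ and express $w$ in it. Consider (1) with slack $1/K$ in the first $k$ coordinates and zero slack in the others.

By (a), convexity and $0\in\mathcal G$, these constraints imply $\mathbf E[wh^\top]\in\mathcal G$. Conversely, if $\mathbf E[wh^\top]\in\mathcal G$, then by (b) the classifier $h/K+(1-1/K)e_1$ satisfies them. Apply Theorem 3 to these constraints. ∎

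### A.7 Proof of Theorem 6

*The guarantee.* The set of matrices $\bar C[h]$ over feasible $h$ is stable. It is compact because the feasible classifiers form a weak-star compact subset of $L_\infty(\mu)^n$. All columns sum to zero, so Lemma 7 applies with $D=n-1$. If $k=0$, a constant score suffices.

Otherwise choose feasible $h^i$ with $\bar C[h^i]=b_i(e_1-e_2)^\top$. The score picks $i\in[k]$ uniformly and releases $i$ with a prediction of $h^i$. It is safe, because every decoder gives an average of relabelings of feasible classifiers.

Given a feasible $h$, expand $\bar C[h]$ as in (b). Decode $(i,1)$ by $u_i$ and $(i,2)$ by $u_i'$, and decode other outcomes arbitrarily. The resulting centered matrix is $\bar C[h]/k$.

*Sharpness.* Let $D=n-1$ and $\kappa\in(0,1)$. Let $A$ be uniform on $\{\pm1\}^D$, and let $Y$ be uniform and independent of $A$. An instance in group $s$ is a triple $(s,\varepsilon,\xi)$. Define a law $P_s$ on such triples as follows.

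- With probability $1-\kappa$, take $\varepsilon$ uniform on $\{s,-s\}$ and $\xi=\varepsilon/D$.
- With probability $\kappa$, take $\varepsilon$ uniform on $\{\pm1\}^D$ and $\xi=\frac{1-\kappa}\kappa(I-ss^\top/D)\,\varepsilon$.

Under $P_s$ we have $\mathbf E\xi=\mathbf E\varepsilon=0$, $\ \mathbf E[\xi\varepsilon^\top]=(1-\kappa)I$ and $|\langle s,\xi\rangle|\le1$.

Given $A=s$, let class $n$ have law $P_s$ and class $i\le D$ have law $(1+\theta\xi_i)P_s$. Here $\theta>0$ is small enough to make these densities positive.

Let $h^i$ predict label 1 when $\varepsilon_i=1$, and label 2 otherwise. In every group, it predicts 1 with probability $\frac12+\frac12\theta(1-\kappa)$ on class $i$, and with probability $\frac12$ on every other class. So it is feasible.

For a safe score $Q$, the law $\Lambda_i$ of its output given $Y=i$ is the same in all groups. For every event $E$ and every $s$,
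$$\sum_{i\le D}s_i(\Lambda_i-\Lambda_n)(E)=\theta\,\mathbf E_{P_s}\big[\langle s,\xi\rangle\,Q(E|X)\big]\le\theta\Lambda_n(E).$$
Maximize over $s$, and sum over the cells of a partition refining the Hahn decompositions of all the $\Lambda_i-\Lambda_n$. This gives $\sum_i\|\Lambda_i-\Lambda_n\|_1\le\theta$.

Retaining $\lambda$ of the confusion matrix of $h^i$ requires $\|\Lambda_i-\Lambda_n\|_1\ge\lambda\theta(1-\kappa)$. Hence $\lambda\le1/((1-\kappa)D)$, and we let $\kappa\downarrow0$.

*Two groups.* Let $n=3D$. The labels are $(i,y)$ and $*_i$, for $i\in[D]$ and $y\in\mathbb Z_2$. They are uniform and independent of a uniform group $A\in\{1,2\}$.

Label $(i,y)$ produces the instance $(A,i,y)$. Label $*_i$ produces $(1,i,U)$ in group 1 and $(2,1,U)$ in group 2, where $U$ is a fair bit.

A score satisfies equalized odds exactly when $Q(\cdot|A,i,y)$ does not depend on $A$, and its average over $y$ does not depend on $i$. The same holds for classifiers. This is the constraint of Section A.5.1 with $D$ groups and two labels.

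The rows $(i,y)$ of the centered confusion matrix determine a feasible classifier up to an additive constant. Apply Section A.5.1 to the two-valued classifiers $h^s$, merging any other outputs of the decoder into one of their two labels. With independent uniform signs $\varepsilon_i$, this gives
$$\lambda\le\beta(D,2)=\frac1D\,\mathbf E\Big|\sum_{i\le D}\varepsilon_i\Big|\le\frac1{\sqrt D}=\sqrt{3/n}.\qquad∎$$
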